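\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\HH}{\mathcal{H}}
\DeclareMathOperator{\conv}{conv}

\title{Optimal approximation of the minimal worst risk in structural equation models with dependent shifts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Worst-risk minimization selects a linear predictor, based on $p$ covariates, that guards against all shifts at most $\gamma$ times as strong as a unit-norm combination of $k$ observed shifts. The known decomposition of this worst risk is valid for uncorrelated shifts. In general the worst risk depends on cross moments that separate samples from the environments do not reveal. We determine the cost of this missing information, assuming that the observational second moment matrix is nonsingular. Under arbitrary dependence, the best factor within which an estimator can be guaranteed to approach the minimal worst risk is exactly $(1+\sqrt k)^2/4$, for all $p$ and $\gamma$. A pooled estimator attains it asymptotically, whereas the minimizer of Kennerberg and Wit has factor exactly $k$. The lower bound holds for Gaussian data at every sample size, and excluding a null set of parameters does not reduce it. If each shift is correlated with at most $s-1$ others, their minimizer has factor $s$. The optimal factor is then $(1+p\sqrt s)^2/(p+1)^2$ when $k\ge s(p+1)$, and when $p\ge2k$ we find its square root to within an additive error of one. Finally, we characterize the sets of combination weights for which nothing is lost.
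\end{abstract}

\section{Introduction}

A predictor is often used under circumstances that differ from those in which it was fitted. Data from several environments show some of the ways in which circumstances can change, and a future change may combine several of them. The size of such a combination depends on how its parts are related. Shocks to different regional economies, for example, may reinforce one another because they have a common source. Separate samples from the regions carry no information about this.

Heterogeneous data have been used for robust prediction in several ways. \cite{icp} exploited the invariance of causal regressions across environments. \cite{anchor} introduced anchor regression, which minimizes the worst risk over shifts with bounded second moments. \cite{kania} obtained a worst-risk decomposition from one observational and one shifted environment, and \cite{berarducci} give a recent two-environment version. The DRIG method of \cite{drig} pools the risk differences of several environments with fixed weights. \cite{londschien} proposed a variant of anchor regression whose robustness set can be the scaled convex hull of the training shifts and their negatives.

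\cite{kw} consider a larger class of future environments, in a structural equation model (SEM) with random coefficients. Their class contains every shift that is at most $\gamma$ times as strong as some combination $\sum_iw_iA_i$ of the $k$ observed shifts, with $w$ on the Euclidean unit sphere. They state that the worst risk is a maximum of $k$ observable quadratic risks, and that its minimizer can be estimated consistently outside a null set of parameters. They also remark that the sphere may be replaced by any compact set.

The closest earlier work on limits to such guarantees is that of \cite{kostin}. There the robust risk is only partially identified, because the test shift may point in directions not seen in training. In stochastic optimization, \cite{agrawal} bound the price of assuming independence when only marginal laws are known. Both papers take the largest risk among the compatible models as the objective. We compare a predictor with the optimum of the true model, which is the relative criterion of \cite{kouvelis}. A factor of one then corresponds to consistent worst-risk minimization.

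The model of \cite{kw} leaves the dependence between the shifts unrestricted, but their decomposition omits the cross moments. Our aim is to find the strongest guarantee that any method can give in its place. In section~\ref{sec:model} we compute the worst risk and show that, for $k\ge2$, its minimizer is unidentified whenever the shifts have nonsingular second moments. In section~\ref{sec:optimal} we prove that the optimal approximation factor is $(1+\sqrt k)^2/4$. It is attained by DRIG with equal weights, while the minimizer of \cite{kw} has factor $k$. In section~\ref{sec:limited} we let each shift be correlated with at most $s-1$ others. Their minimizer then has factor $s$, which can never be improved by more than a factor of four. For $p\ge2k$ and $s\to\infty$ it is asymptotically optimal exactly when $s/k\to0$. The same section treats arbitrary compact sets of weights. Throughout, the observational second moment matrix is nonsingular.

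\section{Structural equation model with dependent shifts}
\label{sec:model}

We work in the model of \cite{kw}. In environment $0\le i\le k$ the target $Y^i\in\R$ and the covariates $X^i\in\R^p$, $p\ge1$, form a vector $Z^i=(Y^i,X^i)$ that solves
\[
Z^i=BZ^i+\epsilon_i+A_i,\qquad A_0=0 .
\]
The matrix $B$ may be random, and $I-B$ is invertible a.s. The law of $(B,\epsilon_i)$ does not depend on $i$, the vectors $\epsilon_i,A_i,Z^i$ are square integrable, and $\E[\epsilon_iA_i^T\mid B]=0$. Put $\Sigma_i=\E[Z^i(Z^i)^T]$ and $S_i=(I-B)^{-1}A_i$. Conditioning on $B$ gives
\[
\Delta_i:=\Sigma_i-\Sigma_0=\E[S_iS_i^T].
\]
We always assume $\Sigma_0\succ0$, and we call $(\Sigma_0,\Delta_1,\dots,\Delta_k)$ the \emph{moments} of the model.

Two shifts are called uncorrelated if $\E[A_iA_j^T\mid B]=0$, which implies $\E[S_iS_j^T]=0$. For $1\le s\le k$, let $\M_s$ be the class of models in which each shift is correlated with at most $s-1$ others. Thus $\M_1$ consists of the models with uncorrelated shifts, and $\M_k$ contains all models.

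We write $|\cdot|$ for the Euclidean norm and $\Vert\cdot\Vert$ for the $L^2$ norm. A coefficient $\beta\in\R^p$ is identified with the point $u_\beta=(1,-\beta)$ of the hyperplane $\HH=\{(u_0,\dots,u_p):u_0=1\}$. The observational risk is $R_0(\beta)=u_\beta^T\Sigma_0u_\beta$. The risk in environment $i$ exceeds it by $r_i(\beta)=u_\beta^T\Delta_iu_\beta$.

\subsection{Out-of-sample environments}

Fix $\gamma>0$ and a compact set of weights $\W\subset\R^k$. Until section~\ref{sec:weights}, $\W$ is the Euclidean unit sphere. Write $A_w=\sum_iw_iA_i$. An out-of-sample environment is a vector $(Y,X)=(I-B)^{-1}(\epsilon+A)$ such that $(B,\epsilon)$ has the law of $(B,\epsilon_0)$, $\E[\epsilon A^T\mid B]=0$, and
\[
\E[AA^T\mid B]\preceq\gamma\,\E[A_wA_w^T\mid B]\quad\text{a.s., for some }w\in\W .
\]
As in the proof of Proposition 2 of \cite{kw}, where $\gamma$ is written $1+\tau$, we do not require $A$ to be independent of $B$. This makes no difference to our lower bounds, in which $B$ is deterministic. The worst risk $F(\beta)$ is the supremum of $\E(Y-\beta^TX)^2$ over these environments. We define $F(g)$ in the same way for any measurable predictor $g:\R^p\to\R$.

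\begin{prop}\label{prop:risk}
For any compact $\W$ we have $F(\beta)=N(u_\beta)^2$, where $N$ is the norm on $\R^{p+1}$ given by
\[
N(u)^2=u^T\Sigma_0u+\gamma\max_{w\in\W}\Big\Vert\sum_{i=1}^kw_i\,u^TS_i\Big\Vert^2 .
\]
For the sphere, $F(\beta)=R_0(\beta)+\gamma\lambda_{\max}(K(\beta))$, where $K_{ij}(\beta)=\E[(u_\beta^TS_i)(u_\beta^TS_j)]$.
\end{prop}
\begin{proof}
Let $v=u_\beta^T(I-B)^{-1}$. The conditional risk given $B$ is $v\E[\epsilon\epsilon^T\mid B]v^T+v\E[AA^T\mid B]v^T$. The first term has expectation $R_0(\beta)$. The second is at most $\gamma v\E[A_wA_w^T\mid B]v^T$, which has expectation $\gamma w^TK(\beta)w$. Equality holds for $\epsilon=\epsilon_0$ and $A=\pm\sqrt\gamma A_w$ with an independent fair sign.
\end{proof}

Since $\Sigma_0\succ0$, the function $F$ has a unique minimizer and a positive minimum $F^*$. Proposition 2 of \cite{kw} equates $F$ with
\[
L(\beta)=R_0(\beta)+\gamma\max_{1\le i\le k}r_i(\beta).
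\]
Its proof drops the terms $w_iw_jK_{ij}$ with $i\ne j$. The identity holds on $\M_1$, but identical shifts, for instance, give $F=R_0+\gamma kr_1$. We call $\beta^{\max}=\arg\min L$ the \emph{max-risk minimizer}. It is the target of their estimators. The following lemma bounds the gap between $F$ and $L$.

\begin{lemma}\label{lem:gram}
Let $d_1,\dots,d_k\in L^2$, each orthogonal to all but at most $s-1$ of the others. If $|w|=1$, then $\Vert\sum_iw_id_i\Vert^2\le\max_{|J|=s}\sum_{i\in J}\Vert d_i\Vert^2$.
\end{lemma}
\begin{proof}
Write $i\sim j$ if $i=j$ or $\E[d_id_j]\ne0$. Since $2|w_iw_j\E[d_id_j]|\le w_i^2\Vert d_j\Vert^2+w_j^2\Vert d_i\Vert^2$, the left side is at most $\sum_iw_i^2\sum_{j\sim i}\Vert d_j\Vert^2$.
\end{proof}

With $M_i=\Sigma_0+\gamma\Delta_i$, every model in $\M_s$ therefore satisfies
\begin{equation}\label{sandwich}
\max_iu^TM_iu\le N(u)^2\le s\max_iu^TM_iu,\qquad\text{and so}\qquad L\le F\le sL .
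\end{equation}

\subsection{Identification and approximation}

Independent samples from the environments depend on the model only through the separate laws of $Z^0,\dots,Z^k$. These laws fail to determine the minimizer of $F$ throughout the interior of the parameter space.

\begin{prop}\label{prop:nonid}
Let $k\ge2$ and let $\Sigma_0,\Delta_1,\dots,\Delta_k$ be positive definite. There are two centred Gaussian models in $\M_2$ with these moments whose worst risks have different minimizers.
\end{prop}
\begin{proof}
Take $B=0$ and noise independent of the shifts. In the first model the shifts are independent, so its minimizer is $\beta^0=\beta^{\max}$. Relabel so that $r_1(\beta^0)=\max_ir_i(\beta^0)$. In the second model set $\E[A_1A_2^T]=C$ and keep the other cross moments zero. Every sufficiently small symmetric $C$ is admissible, and $K_{12}(\beta)=u_\beta^TCu_\beta$. Choose $C$ with $K_{12}(\beta^0)\ne0$. The top eigenvalue of the leading $2\times2$ block of $K(\beta^0)$ then exceeds every $r_i(\beta^0)$. Hence, near $\beta^0$,
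\[
F=R_0+\gamma\Big(\tfrac12(r_1+r_2)+\sqrt{\tfrac14(r_1-r_2)^2+K_{12}^2}\Big).
\]
A small change of $C$ adds $t(\beta_1-\beta^0_1)$ to the polynomial $K_{12}$. This changes $\partial F/\partial\beta_1$ at $\beta^0$ by a nonzero multiple of $t$. So $C$ can be chosen with $\nabla F(\beta^0)\ne0$.
\end{proof}

We therefore ask for approximate minimizers. A \emph{rule} assigns a coefficient $\beta$ to the separate laws of $Z^0,\dots,Z^k$. Its \emph{factor} on a class of models is the supremum of $F(\beta)/F^*$ over the class. Let $\rho(k,p,s)$ be the infimum of the factors of all rules on $\M_s$. Our bounds on this quantity hold for every $\gamma$, so we omit $\gamma$ from the notation.

Each lower bound below comes from finitely many models with the same separate laws, for which the average of $F(\beta)/F^*$ is large at every $\beta$. It thus also bounds the largest expected ratio of any estimator, randomized or not, based on independent samples of any size. Each upper bound comes from a rule that uses only the moments, and such rules can be estimated.

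\begin{prop}\label{prop:plugin}
Let $\W$ be compact, and suppose that a rule uses only the moments and has factor $C$ on $\M_s$. Let $\hat\Sigma_i$ be the empirical second moment matrix of an i.i.d.\ sample from environment $i$, and let $\hat\Delta_i$ be the positive part of $\hat\Sigma_i-\hat\Sigma_0$. Let $\hat\beta$ be the value of the rule at $(\hat\Sigma_0,\hat\Delta_1,\dots,\hat\Delta_k)$. In every model of $\M_s$, $\limsup F(\hat\beta)\le CF^*$ a.s.\ as all sample sizes tend to infinity.
\end{prop}
\begin{proof}
Write $S_i=\Delta_i^{1/2}\tilde S_i$ with $\E[\tilde S_i\tilde S_i^T]=I$, using independent standard normal coordinates on $\ker\Delta_i$. Fix a realization of the samples along which the empirical moments converge. Eventually $\hat\Sigma_0\succ0$. Consider the model with $B=0$, shifts $\hat\Delta_i^{1/2}\tilde S_i$ and independent $\mathcal N(0,\hat\Sigma_0)$ noise. It lies in $\M_s$ and has the estimated moments, so its worst risk $\hat F$ satisfies $\hat F(\hat\beta)\le C\min\hat F$. Moreover $|\hat F(\beta)-F(\beta)|\le o(1)|u_\beta|^2$ uniformly in $\beta$, while $F(\beta)\ge\lambda_{\min}(\Sigma_0)|u_\beta|^2$. Hence $\hat F/F\to1$ uniformly.
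\end{proof}

\section{The optimal approximation factor}
\label{sec:optimal}

We first leave the dependence unrestricted. Define the pooled risk and its minimizer by
\[
Q(\beta)=R_0(\beta)+\frac\gamma k\sum_{i=1}^kr_i(\beta),\qquad\beta^{\rm pool}=\arg\min Q .
\]
This is the DRIG objective of \cite{drig} with equal weights on the shifted environments. Computing $\beta^{\rm pool}$ takes one linear system.

\begin{thm}\label{thm:main}
Let $k\ge2$, $p\ge1$, $\gamma>0$, and put $\rho_k=(1+\sqrt k)^2/4$.
\begin{itemize}
\item[1)] In every model, $F(\beta^{\rm pool})\le\rho_kF^*$.
\item[2)] Take any moments with $\gamma\Delta_i\succeq aI$ and $\Sigma_0+\gamma\Delta_i\preceq bI$ for all $i$, where $a>0$. There are two centred Gaussian models with $B=0$ and these moments whose worst risks $F_+,F_-$ satisfy
\[
\frac12\left(\frac{F_+(g)}{F_+^*}+\frac{F_-(g)}{F_-^*}\right)\ge\frac ab\,\rho_k
\]
for every measurable predictor $g$, linear or not.
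\end{itemize}
Consequently $\rho(k,p,k)=\rho_k$.
\end{thm}

For any $\eta>0$, the moments that allow $a/b>1-\eta$ contain a nonempty open set. Excluding a null set of moments therefore does not improve the factor. Part 2) also shows that a loss of order $k$ occurs at all moments for which $a/b$ is bounded below.

The lower bounds use a family of planar Gaussian vectors that coincide in one direction and are uncorrelated in another.

\begin{lemma}\label{lem:coupling}
Let $s\ge2$, $\alpha_s=\arccos(1/\sqrt s)$, $\theta+\varphi=\alpha_s$ and $\sigma=\pm1$. There are jointly Gaussian $\xi\sim\mathcal N(0,1)$ and $V_1,\dots,V_s\sim\mathcal N(0,I_2)$ such that
\begin{itemize}
\item[(i)] $\E[\xi V_i]=(\cos\theta,-\sigma\sin\theta)$ and $\sum_iV_i=s\,\xi\,(\cos\theta,-\sigma\sin\theta)$;
\item[(ii)] the variables $\langle V_i,(\cos\varphi,\sigma\sin\varphi)\rangle$, $1\le i\le s$, are uncorrelated.
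\end{itemize}
\end{lemma}
\begin{proof}
Let $(\zeta_1,\dots,\zeta_s)$ be centred Gaussian and independent of $\xi$, with unit variances and covariances $-1/(s-1)$. Then $\sum_i\zeta_i=0$. Put
\[
V_i=\xi\,(\cos\theta,-\sigma\sin\theta)+\zeta_i\,(\sin\theta,\sigma\cos\theta).
\]
The two deterministic vectors are orthonormal, so $V_i\sim\mathcal N(0,I_2)$, and (i) is immediate. The variables in (ii) equal $\xi\cos\alpha_s+\zeta_i\sin\alpha_s$. Their covariances are $\frac1s-\frac{s-1}{s}\cdot\frac1{s-1}=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For 1), the largest eigenvalue of $K$ lies between $\operatorname{tr}(K)/k$ and $\operatorname{tr}(K)$, so $Q\le F\le kQ$. Let $\beta^*$ minimize $F$, and let $\beta'=2\beta^{\rm pool}-\beta^*$ be its reflection. A quadratic is symmetric about its minimizer, so
\[
F(\beta')\le kQ(\beta')=kQ(\beta^*)\le kF^* .
\]
By Proposition~\ref{prop:risk}, $\sqrt F$ is convex. Therefore
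\[
\sqrt{F(\beta^{\rm pool})}\le\tfrac12\sqrt{F(\beta^*)}+\tfrac12\sqrt{F(\beta')}\le\tfrac12(1+\sqrt k)\sqrt{F^*}.
\]

For 2), apply Lemma~\ref{lem:coupling} with $s=k$ and $\theta=\varphi=\alpha_k/2$. In model $\sigma$ let
\[
\sqrt\gamma A_i=\sqrt a\,(V_i,0,\dots,0)+D_i,\qquad D_i\sim\mathcal N\big(0,\gamma\Delta_i-a\operatorname{diag}(1,1,0,\dots,0)\big).
\]
The $D_i$ and the $\mathcal N(0,\Sigma_0)$ noise vectors are independent of each other and of $(\xi,V_1,\dots,V_k)$. Both models have the prescribed moments. At the point $u=(1,\sigma\tan\theta,0,\dots,0)$ of $\HH$, the matrix $K$ is diagonal by (ii). Hence
\begin{equation}\label{opt}
F_\sigma^*\le\max_iu^TM_iu\le b/\cos^2\theta .
\end{equation}

Now take the out-of-sample shift $\sqrt\gamma A_w$ with $w=k^{-1/2}(1,\dots,1)$. By (i), this environment is
\[
(Y,X)=\sqrt{ak}\,\xi\,(\cos\theta,-\sigma\sin\theta,0,\dots,0)+(Y',X'),
\]
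where $(Y',X')$ is independent of $\xi$ and does not involve $\sigma$. Replacing $\xi$ by $\sigma\xi$ preserves the law. After this replacement $X$ is the same in both models, and $Y=\sigma\sqrt{ak}\,\xi\cos\theta+Y'$. Averaging the squared error over $\sigma$ removes the cross term, so
\[
\tfrac12\big(F_+(g)+F_-(g)\big)\ge ak\cos^2\theta+\E(Y'-g(X))^2\ge ak\cos^2\theta .
\]
Together with \eqref{opt} this proves 2), because $k\cos^4\theta=k(1+\cos\alpha_k)^2/4=\rho_k$.

For the last claim take $\gamma\Delta_i=I$ and $\Sigma_0=\delta I$, and let $\delta\to0$.
\end{proof}

The max-risk minimizer is exact on $\M_1$. Under dependence it loses the full factor allowed by \eqref{sandwich}.

\begin{prop}\label{prop:max}
For all $p\ge1$, $\gamma>0$ and $1\le s\le k$, the factor of $\beta^{\max}$ on $\M_s$ is exactly $s$.
\end{prop}
\begin{proof}
By \eqref{sandwich}, $F(\beta^{\max})\le s\min L\le sF^*$. For the converse take $B=0$, independent $\mathcal N(0,\delta I)$ noise, and independent standard normal variables $\xi,\zeta_2,\dots,\zeta_s$. Let
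\[
\sqrt\gamma A_1=(\xi,0,\dots,0),\qquad\sqrt\gamma A_i=(\xi,\xi-\zeta_i,0,\dots,0)\quad(2\le i\le s),
\]
and $A_i=0$ for $i>s$. Then $L(\beta)\ge\delta(1+|\beta|^2)+1$ with equality at zero, so $\beta^{\max}=0$. At $\beta=0$ the variables $\sqrt\gamma u_\beta^TA_i$, $i\le s$, all equal $\xi$, so $F(0)=s+\delta$. At $\beta=(1,0,\dots,0)$ they are $\xi,\zeta_2,\dots,\zeta_s$, so $F^*\le1+2\delta$. Let $\delta\to0$.
\end{proof}

With nine shifted environments, for example, the max-risk minimizer has factor $9$ and the optimal factor is $4$. One might hope to avoid the loss by observing all environments jointly, or by forbidding shifts of the target. A loss of order $k$ remains in both cases.

\begin{prop}\label{prop:robust}
Let $k\ge2$.
\begin{itemize}
\item[1)] A rule that may use the joint law of $(Z^0,\dots,Z^k)$ has factor at least $\gamma\rho_k/(1+\gamma)$. This holds even for Gaussian models in which the family of noise vectors is independent of the family of shifts.
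\item[2)] If $p\ge2$, the optimal factor is still $\rho_k$ for acyclic linear Gaussian models with independent noise coordinates and no shift of the target.
\end{itemize}
\end{prop}
\begin{proof}
For 1), use the shifts of Theorem~\ref{thm:main} with $\Sigma_0=\Delta_i=I$, $a=\gamma$ and $b=1+\gamma$. In model $\sigma$, let $(\epsilon_1,\dots,\epsilon_k)$ be an independent copy of the shifts of model $-\sigma$, and let $\epsilon_0\sim\mathcal N(0,I)$ be independent of the rest. The worst risks are unchanged. Changing $\sigma$ exchanges the laws of the two independent summands of $(Z^1,\dots,Z^k)$, so the joint laws agree.

For 2), let $Y=\epsilon_Y$ have variance $\Lambda$, and let $X=Ye_1+\epsilon_X+A_X$ with $\epsilon_X\sim\mathcal N(0,\delta I_p)$. In environment $i$ take $\sqrt\gamma A_X=(V_i,0,\dots,0)$, with $V_i$ and $\theta$ as in the proof of Theorem~\ref{thm:main}. Evaluating at $\beta=(1,\sigma\tan\theta,0,\dots,0)$ gives $F_\sigma^*\le(1+\delta)/\cos^2\theta$. Equal weights give, for every $\beta$,
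\[
\tfrac12\big(F_+(\beta)+F_-(\beta)\big)\ge\Lambda(1-\beta_1)^2+k\beta_1^2\cos^2\theta\ge\Big(\frac1\Lambda+\frac1{k\cos^2\theta}\Big)^{-1}.
\]
Let $\Lambda\to\infty$ and $\delta\to0$. The matching upper bound is part 1) of Theorem~\ref{thm:main}.
\end{proof}

\section{Limited dependence and general weights}
\label{sec:limited}

\subsection{Shifts with a bounded number of correlations}

We now ask how far the factor $s$ of Proposition~\ref{prop:max} can be reduced on $\M_s$. Applying Theorem~\ref{thm:main} to $s$ environments, with the other shifts equal to zero, gives
\begin{equation}\label{four}
s/4<\rho_s\le\rho(k,p,s)\le s .
\end{equation}
The position of $\rho(k,p,s)$ in this range depends on $p$ and on the proportion $s/k$. For $0\le f\le1$ define
\[
c(f)=\max_{0\le y\le1}\sqrt{1-y^2}\,(1-f+fy).
\]
This continuous function decreases strictly from $c(0)=1$ to $c(1)=1/2$.

\begin{thm}\label{thm:limited}
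Let $1\le s\le k$, $p\ge1$ and $\gamma>0$.
\begin{itemize}
\item[1)] We have
\[
\rho(k,p,s)\le\Big(\frac{1+p\sqrt s}{p+1}\Big)^2,
\]
with equality if $k\ge s(p+1)$ or $p=1$.
\item[2)] If $p\ge2k$, then
\[
c(s/k)\sqrt s\le\sqrt{\rho(k,p,s)}\le c(s/k)\sqrt s+1 .
\]
The upper bound holds for every $p$.
\end{itemize}
\end{thm}

In particular, if $p\ge2k$, $s\to\infty$ and $s/k\to f$, then $\rho(k,p,s)/s\to c(f)^2$. The limit is $1$ for $f=0$, it is $27/64$ for $f=1/2$, and it is $1/4$ for $f=1$. The full proof is in the Appendix, and we summarize it here.

\begin{proof}[Outline of the proof]
The reflection argument needs a quadratic that is comparable to $F$, and $Q$ is in general comparable only within a factor $k$. We replace it by a fixed-point argument. This reduces each upper bound to an inequality for weighted averages of $p+1$ vectors, each lying in the unit ball of the norm of one compatible model.

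For 1), each model assigns norm at most $1$ to its own vector and at most $\sqrt s$ to the others. For 2), the part of the average that is not explained by a model's own vector is controlled by $s$ environments. An environment that is among these for a fraction $f$ of the models contributes at most $fc(f)^2$ in mean square. This function is concave, so the total is largest when all fractions equal $s/k$.

The lower bounds apply Lemma~\ref{lem:coupling} to one group of $s$ environments, and the separate laws do not reveal which group it is.
\end{proof}

\subsection{Arbitrary compact sets of weights}
\label{sec:weights}

Let $\W\subset\R^k$ be any compact set containing a nonzero vector. Let $\rho(\W,p)$ be the optimal factor over all models when $F$ is defined by $\W$. For $a\in[0,\infty)^k$ put
\[
\overline m(a)=\max_{w\in\W}\sum_i|w_i|a_i,\qquad
\underline m(a)=\min_{x_1,\dots,x_k}\ \max_{w\in\W}\Big|\sum_iw_ia_ix_i\Big|,
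\]
where the $x_i$ are unit vectors in $\R^k$. These are the largest and smallest possible sizes of the strongest combination of vectors with lengths $a_i$. Let $\kappa\in[1,\infty]$ be the supremum of $\overline m(a)/\underline m(a)$ over all $a$ with $\overline m(a)>0$.

\begin{thm}\label{thm:weights}
For every $p\ge1$ and $\gamma>0$,
\[
\frac\kappa2\le\sqrt{\rho(\W,p)}\le\frac{1+p\kappa}{p+1}.
\]
Moreover, $\rho(\W,p)=1$ if and only if
\begin{equation}\label{cross}
\conv(\W\cup-\W)=\conv\{\pm\omega_1e_1,\dots,\pm\omega_ke_k\},\qquad\text{where }\omega_i=\max_{w\in\W}|w_i| .
\end{equation}
In that case $F=R_0+\gamma\max_i\omega_i^2r_i$ in every model.
\end{thm}

The proof is in the Appendix. The probability simplex satisfies \eqref{cross}. So the decomposition $F=L$ is valid under arbitrary dependence if only convex combinations of the shifts are admitted. Adding a single weight vector with $\sum_i|w_i|>1$ and $\max_i|w_i|\le1$ to the simplex already makes exact minimization impossible.

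If $\W$ is invariant under changes of sign of the coordinates, averaging over signs gives $\underline m(a)^2=\max_w\sum_iw_i^2a_i^2$, attained by orthonormal $x_i$. H\"older's inequality then shows that the unit sphere of $\ell_q$, $1\le q\le\infty$, has $\kappa^2=k^{\min(1,\,2-2/q)}$, attained at $a=(1,\dots,1)$. Its optimal factor has this order.

\section{Conclusions}

When the shifts may be correlated, the minimal worst risk over their unit-norm combinations cannot be attained from separate samples. The best possible guarantee is the factor $(1+\sqrt k)^2/4$, and a pooled estimator achieves it. The max-risk minimizer is exact for uncorrelated shifts or convex weights. When each shift is correlated with at most $s-1$ others it has factor $s$, and Theorem~\ref{thm:limited} shows how much of this can be removed. Two questions remain. The exact value of $\rho(k,p,s)$ is not determined here when $p\ge2$ and $1<s<k<s(p+1)$. Also, the rules behind Theorems~\ref{thm:limited} and~\ref{thm:weights} come from an existence argument, and we give no efficient algorithm for them.

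\begin{thebibliography}{99}
\bibitem[Agrawal et al.(2012)]{agrawal}
Agrawal, S., Ding, Y., Saberi, A. and Ye, Y. (2012). Price of correlations in stochastic optimization. \emph{Oper. Res.} 60, 150--162.
\bibitem[Berarducci et al.(2026)]{berarducci}
Berarducci, A., Lembo, M., Vinciotti, V. and Wit, E. C. (2026). Causal regularization for robust prediction. arXiv:2611.18814.
\bibitem[Helly(1923)]{helly}
Helly, E. (1923). \"Uber Mengen konvexer K\"orper mit gemeinschaftlichen Punkten. \emph{Jahresber. Deutsch. Math.-Verein.} 32, 175--176.
\bibitem[Kania and Wit(2022)]{kania}
Kania, L. and Wit, E. (2022). Causal regularization: on the trade-off between in-sample risk and out-of-sample risk guarantees. arXiv:2205.01593.
\bibitem[Kennerberg and Wit(2023)]{kw}
Kennerberg, P. and Wit, E. C. (2023). Optimal worst-risk minimization in structural equation models with random coefficients. arXiv:2307.15350.
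\bibitem[Knaster et al.(1929)]{kkm}
Knaster, B., Kuratowski, C. and Mazurkiewicz, S. (1929). Ein Beweis des Fixpunktsatzes f\"ur $n$-dimensionale Simplexe. \emph{Fund. Math.} 14, 132--137.
\bibitem[Kostin et al.(2024)]{kostin}
Kostin, J., Gnecco, N. and Yang, F. (2024). Achievable distributional robustness when the robust risk is only partially identified. \emph{Adv. Neural Inf. Process. Syst.} 37.
\bibitem[Kouvelis and Yu(1997)]{kouvelis}
Kouvelis, P. and Yu, G. (1997). \emph{Robust Discrete Optimization and Its Applications}. Kluwer.
\bibitem[Londschien(2026)]{londschien}
Londschien, M. (2026). CVaR anchor regression protects against rare shifts. arXiv:2609.27034.
\bibitem[Peters et al.(2016)]{icp}
Peters, J., B\"uhlmann, P. and Meinshausen, N. (2016). Causal inference by using invariant prediction: identification and confidence intervals. \emph{J. R. Stat. Soc. B} 78, 947--1012.
\bibitem[Rothenh\"ausler et al.(2021)]{anchor}
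Rothenh\"ausler, D., Meinshausen, N., B\"uhlmann, P. and Peters, J. (2021). Anchor regression: heterogeneous data meet causality. \emph{J. R. Stat. Soc. B} 83, 215--246.
\bibitem[Shen et al.(2023)]{drig}
Shen, X., B\"uhlmann, P. and Taeb, A. (2023). Causality-oriented robustness: exploiting general additive interventions. arXiv:2307.10299.
\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:limited}}

We begin with three lemmas. The first uses two classical results. By the theorem of \cite{helly}, a family of compact convex subsets of $\R^p$ has a common point if every subfamily of at most $p+1$ members does. By the lemma of \cite{kkm}, closed subsets $P_0,\dots,P_p$ of the probability simplex in $\R^{p+1}$ have a common point if every $\mu$ in the simplex lies in some $P_j$ with $\mu_j>0$.

\begin{lemma}\label{lem:average}
Let $\mathcal F$ be a family of norms on $\R^{p+1}$. Suppose that
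\begin{equation}\label{average}
\sum_{j=0}^p\mu_jN_j(\bar z)\le C,\qquad\bar z=\sum_{j=0}^p\mu_jz_j,
\end{equation}
for all $N_0,\dots,N_p\in\mathcal F$, all vectors $z_j$ with $N_j(z_j)\le1$ and all probability vectors $\mu$. Then some $u\in\HH$ satisfies $N(u)\le C\min_\HH N$ for every $N\in\mathcal F$.
\end{lemma}
\begin{proof}
The sets $\{u\in\HH:N(u)\le C\min_\HH N\}$ are compact and convex. By Helly's theorem it suffices to treat $p+1$ norms $N_0,\dots,N_p$. Let $u^j$ minimize $N_j$ on $\HH$, and put $v_j=N_j(u^j)>0$ and $z_j=u^j/v_j$. For a probability vector $\mu$, let $t=\sum_j\mu_j/v_j$ and $u(\mu)=\bar z/t\in\HH$. The sets $P_j=\{\mu:N_j(u(\mu))\le Cv_j\}$ are closed. If some $\mu$ lay in no $P_j$ with $\mu_j>0$, the Cauchy--Schwarz inequality would give
\[
\sum_j\mu_jN_j(\bar z)>C\Big(\sum_j\mu_jv_j\Big)\Big(\sum_j\mu_j/v_j\Big)\ge C,
\]
contradicting \eqref{average}. So the $P_j$ have a common point $\mu$, and $u(\mu)$ is as required.
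\end{proof}

The next lemma is an analogue of the Minkowski--Radon bound on the asymmetry of a convex body.

\begin{lemma}\label{lem:dimension}
If $\kappa\ge1$ and $N\le\kappa N'$ for all $N,N'\in\mathcal F$, then \eqref{average} holds with $C=(1+p\kappa)/(p+1)$.
\end{lemma}
\begin{proof}
The triangle inequality gives $N_j(\bar z)\le\mu_j+\kappa(1-\mu_j)$. Hence the sum in \eqref{average} is at most $\kappa-(\kappa-1)\sum_j\mu_j^2$, and $\sum_j\mu_j^2\ge1/(p+1)$.
\end{proof}

\begin{lemma}\label{lem:concave}
The function $h(f)=fc(f)^2$ is concave on $[0,1]$.
\end{lemma}
\begin{proof}
Let $0<f\le1$ and write $m=1-f+fy$. The logarithm of $m\sqrt{1-y^2}$ is strictly concave in $y\in(0,1)$. Its stationary point is given by
\[
f=\frac{y}{(1-y)(1+2y)},\qquad m=\frac{1+y}{1+2y}.
\]
Since $1/f=1/y+1-2y$, this point increases smoothly from $0$ to $1/\sqrt2$ as $f$ increases from $0$ to $1$. We have $h(f)=f(1-y^2)m^2$ there. By stationarity we may differentiate with $y$ held fixed, which gives
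\[
h'(f)=(1-y^2)\,m\,(3m-2)=\Big(\frac{1-y^2}{1+2y}\Big)^2 .
\]
This decreases in $y$, and hence in $f$. Finally, $h$ is continuous at $0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:limited}]
For $s=1$ we have $\rho(k,p,1)=1$ and all claims hold. Let $s\ge2$.

\subsection*{Part 1: Upper bounds.}
Fix the moments, and let $\mathcal F$ consist of the norms $N$ of all models in $\M_s$ with these moments. If \eqref{average} holds for every such family, Lemma~\ref{lem:average} gives a rule that uses only the moments and has factor at most $C^2$. By \eqref{sandwich}, Lemma~\ref{lem:dimension} applies with $\kappa=\sqrt s$. This proves the upper bound in 1). For 2) we verify \eqref{average} with $C=1+c(s/k)\sqrt s$.

\medskip\noindent\textit{Step 1: Decompose the average in each environment.}
Let $\langle z,z'\rangle_i=z^TM_iz'$, with norm $|\cdot|_i$. These inner products are common to all the models. By \eqref{sandwich}, $|z_j|_i\le1$, and so $m_i:=|\bar z|_i\le1$. Put $y_{ij}=\langle\bar z,z_j\rangle_i/m_i$, or $y_{ij}=0$ if $m_i=0$, and let $d_{ij}=\bar z-m_iy_{ij}z_j$. Then
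\begin{equation}\label{decomp}
|y_{ij}|\le1,\qquad\sum_j\mu_jy_{ij}=m_i,\qquad|d_{ij}|_i^2\le m_i^2(1-y_{ij}^2).
\end{equation}

\medskip\noindent\textit{Step 2: Bound the norm in one model.}
Fix $j$ and a model with norm $N_j$. Let $\eta_1,\dots,\eta_k$ be i.i.d.\ $\mathcal N(0,\Sigma_0)$ and independent of the model, and put $T_iz=z^T(\eta_i+\sqrt\gamma S_i)$. Then
\[
\Vert T_iz\Vert=|z|_i,\qquad N_j(z)=\max_{|w|\le1}\Big\Vert\sum_iw_iT_iz\Big\Vert .
\]
For $i\ne l$, the ranges of $T_i$ and $T_l$ are orthogonal whenever the shifts $i$ and $l$ are uncorrelated. For $|w|\le1$ write
\[
\sum_iw_iT_i\bar z=\sum_i(w_im_iy_{ij})T_iz_j+\sum_iw_iT_id_{ij}.
\]
The first sum on the right has norm at most $N_j(z_j)\le1$, because $|m_iy_{ij}|\le1$. Apply Lemma~\ref{lem:gram} and \eqref{decomp} to the second. We obtain a set $J_j$ of $s$ environments with
\begin{equation}\label{onemodel}
N_j(\bar z)\le1+\Big(\sum_{i\in J_j}m_i^2(1-y_{ij}^2)\Big)^{1/2}.
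\end{equation}

\medskip\noindent\textit{Step 3: Average over the models.}
Let $f_i=\sum_{j:\,i\in J_j}\mu_j$, so that $\sum_if_i=s$. If $f_i>0$, let $\bar y_i=f_i^{-1}\sum_{j:\,i\in J_j}\mu_jy_{ij}$. By \eqref{decomp}, $0\le m_i\le1-f_i+f_i|\bar y_i|$. Jensen's inequality gives
\[
\sum_{j:\,i\in J_j}\mu_jm_i^2(1-y_{ij}^2)\le f_im_i^2(1-\bar y_i^2)\le h(f_i).
\]
If $f_i=0$, the left side and $h(f_i)$ both vanish. Averaging \eqref{onemodel} and using Lemma~\ref{lem:concave}, we find
\[
\sum_j\mu_jN_j(\bar z)\le1+\Big(\sum_ih(f_i)\Big)^{1/2}\le1+\sqrt{k\,h(s/k)}=1+c(s/k)\sqrt s .
\]

\subsection*{Part 2: Lower bounds.}
\noindent\textit{Step 1: A family of indistinguishable models.}
Fix linear maps $\ell_1,\dots,\ell_k:\R^{p+1}\to\R^2$ and angles with $\theta+\varphi=\alpha_s$. Take $B=0$, independent $\mathcal N(0,\delta I)$ noise, and $\sqrt\gamma A_i=\ell_i^TV_i$ with $V_i\sim\mathcal N(0,I_2)$. For a set $J$ of $s$ environments and a sign $\sigma$, let model $(J,\sigma)$ couple the $V_i$, $i\in J$, as in Lemma~\ref{lem:coupling}. The remaining $V_i$ are independent of everything else. All these models lie in $\M_s$ and have the same separate laws.

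Take $w_i=s^{-1/2}$ on $J$ and $w_i=0$ elsewhere. The $L^2$ norm of a variable is at least its inner product with $\xi$. So by (i), the norm of model $(J,\sigma)$ satisfies
\begin{equation}\label{linear}
N(u)\ge\frac1{\sqrt s}\sum_{i\in J}\big\langle(\cos\theta,-\sigma\sin\theta),\ell_i(u)\big\rangle\qquad\text{for all }u.
\end{equation}
Call $u\in\HH$ \emph{good} for this model if $\ell_i(u)=(\cos\varphi,\sigma\sin\varphi)$ for $i\in J$ and $|\ell_i(u)|\le1$ for $i\notin J$. At a good point $K$ is diagonal by (ii), so $F^*\le1+\delta|u|^2$.

Suppose that each model in some collection has a good point, and that the right side of \eqref{linear}, averaged over the collection, equals a constant $C>0$ on $\HH$. By Jensen's inequality the average of $F(\beta)$ is then at least $C^2$ for every $\beta$. Letting $\delta\to0$ gives $\rho(k,p,s)\ge C^2$.

\medskip\noindent\textit{Step 2: Equality in 1).}
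For $p=1$ this follows from \eqref{four}. Let $k\ge s(p+1)$ and choose disjoint sets $J_0,\dots,J_p$ of size $s$. Define $t_j(u)=u_j$ for $1\le j\le p$ and $t_0(u)=u_0-\sum_{j\ge1}u_j$, so that $\sum_jt_j=1$ on $\HH$. Take $\theta=0$, $\varphi=\alpha_s$ and
\[
\ell_i(u)=(u_0-t_j(u))\,(1,0)+t_j(u)\,(\cos\alpha_s,\sin\alpha_s)\qquad\text{for }i\in J_j,
\]
with $\ell_i=0$ for all other $i$. The point with $t_j=1$ and $t_l=0$ for $l\ne j$ is good for model $(J_j,+1)$. On $\HH$, the right side of \eqref{linear} for this model is $\sqrt s-(\sqrt s-1)t_j(u)$. Its average over $j$ is $(1+p\sqrt s)/(p+1)$.

\medskip\noindent\textit{Step 3: The lower bound in 2).}
Let $p\ge2k$, $f=s/k$, $0\le\varphi\le\alpha_s$ and $m=1-f+f\cos\varphi$. With $\bar u=(u_1+\dots+u_k)/k$, define
\[
\ell_i(u)=(mu_0+u_i-\bar u,\ u_{k+i}).
\]
Given $(J,\sigma)$, take $u_0=1$, and let $(u_i,u_{k+i})$ equal $(\cos\varphi,\sigma\sin\varphi)$ for $i\in J$ and $(1,0)$ for the other $1\le i\le k$. Then $\bar u=m$, so this point is good.

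Average the right side of \eqref{linear} over all $J$ and $\sigma$. The second coordinates cancel, and the first coordinates of the $\ell_i(u)$ have mean $m$ on $\HH$. Hence
\[
\sqrt{\rho(k,p,s)}\ge\sqrt s\,(1-f+f\cos\varphi)\cos(\alpha_s-\varphi).
\]
Let $y=\cos\psi$, with $0\le\psi\le\pi/2$, attain the maximum that defines $c(f)$, and take $\varphi=\min(\psi,\alpha_s)$. Then $\cos\varphi\ge y$ and $\cos(\alpha_s-\varphi)\ge\sin\psi$. So the right side is at least $c(f)\sqrt s$.
\end{proof}

\section{Proof of Theorem~\ref{thm:weights}}

\begin{proof}
\noindent\textit{Step 1: The upper bound.}
Assume $\kappa<\infty$. For $u\in\R^{p+1}$ let $a_i=(u^T\Delta_iu)^{1/2}$. The variables $u^TS_i$ have norms $a_i$ and span a space of dimension at most $k$. Thus $\max_w\Vert\sum_iw_iu^TS_i\Vert$ lies between $\underline m(a)$ and $\overline m(a)$. Any two models with the same moments therefore have $N\le\kappa N'$, and Lemmas~\ref{lem:average} and~\ref{lem:dimension} apply.

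\medskip\noindent\textit{Step 2: The lower bound.}
Fix $a$ with $\overline m(a)>0$, and unit vectors $x_i$ that attain $\underline m(a)$. Let $\tau_i=\pm1$ be the signs of the coordinates of a weight vector that attains $\overline m(a)$. Let $\xi$ be standard normal, and let $(\zeta_i)$ be an independent centred Gaussian vector with covariances $\langle x_i,x_j\rangle$. Define
\[
n(\psi)=\max_{w\in\W}\Big\Vert\sum_iw_ia_i(\tau_i\xi\cos\psi+\zeta_i\sin\psi)\Big\Vert .
\]
Then $n(0)=\overline m(a)$, $n(\pi/4)\ge\overline m(a)/\sqrt2$ and $n(\pi/2)=\underline m(a)$.

For an angle $\theta$ and $\sigma=\pm1$, take $B=0$, independent $\mathcal N(0,\delta I)$ noise, and $\sqrt\gamma A_i=a_i(V_i,0,\dots,0)$, where
\[
V_i=\tau_i\xi\,(\cos\theta,-\sigma\sin\theta)+\zeta_i\,(\sin\theta,\sigma\cos\theta)\sim\mathcal N(0,I_2).
\]
The two models have the same separate laws, and $F_-(\beta)=F_+(-\beta)$. By convexity, $\frac12(F_+(\beta)+F_-(\beta))\ge F_+(0)\ge n(\theta)^2$. For $|\varphi|<\pi/2$, evaluating at $u=(1,\sigma\tan\varphi,0,\dots,0)$ gives $F_\sigma^*\le(\delta+n(\theta+\varphi)^2)/\cos^2\varphi$. If $\rho(\W,p)=\infty$ there is nothing to prove. Otherwise, letting $\delta\to0$ gives
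\begin{equation}\label{rotate}
n(\theta)\cos\varphi\le\sqrt{\rho(\W,p)}\;n(\theta+\varphi).
\end{equation}
The choice $\theta=\varphi=\pi/4$ yields $\overline m(a)/2\le\sqrt{\rho(\W,p)}\,\underline m(a)$, which proves the lower bound.

\medskip\noindent\textit{Step 3: The factor is one exactly when $\kappa=1$.}
If $\kappa=1$, the upper bound gives $\rho(\W,p)=1$. Conversely, suppose $\rho(\W,p)=1$. Applying \eqref{rotate} $r\ge2$ times with $\varphi=\pi/(2r)$ gives $n(\pi/2)\ge n(0)\cos^r(\pi/(2r))$. Letting $r\to\infty$ gives $\underline m(a)\ge\overline m(a)$. Since $a$ was arbitrary, $\kappa=1$.

\medskip\noindent\textit{Step 4: We have $\kappa=1$ exactly when \eqref{cross} holds.}
An even convex function has the same maximum on $\W$ as on $\conv(\W\cup-\W)$. So \eqref{cross} implies $\underline m(a)=\overline m(a)=\max_i\omega_ia_i$, as well as the stated formula for $F$.

Conversely, suppose $\kappa=1$. Take $a_i=1/\omega_i$, or $a_i=0$ if $\omega_i=0$. Then $|w_i|a_i\le1$ on $\W$, and orthonormal $x_i$ give
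\[
\overline m(a)^2=\underline m(a)^2\le\max_{w\in\W}\sum_iw_i^2a_i^2\le\overline m(a).
\]
Thus $\overline m(a)\le1$, which says that $\W$ is contained in the right side of \eqref{cross}. A point of $\W$ with $|w_i|=\omega_i>0$ must then be $\pm\omega_ie_i$. This gives the reverse inclusion.
\end{proof}

\end{document}
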